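# Proper solutions to the linear complementarity problem for P-matrices and almost all Q-matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohan and Talman defined proper solutions of a linear complementarity problem and proved that the solution is proper when the matrix is a 2×2 P-matrix. They left the case of larger P-matrices open. We prove that a proper solution exists for every right-hand side if the matrix is a P-matrix of any order or, more generally, an $R_0$-matrix of nonzero degree. The same holds for every Q-matrix of order at most three and, in each order, for every Q-matrix outside the zero set of a certain nonzero polynomial. Exceptions do occur: in each order $n\ge4$ we give a Q-matrix and a right-hand side for which no solution is even weakly proper. For matrices in Eaves' class $L$, which contains the sufficient and the copositive plus matrices, we show that a proper solution exists if and only if the problem has a feasible vector with all coordinates positive.

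**Key words.** Linear complementarity problem, properness, P-matrices, Q-matrices, degree theory.

## 1 Introduction

Selten [13] calls an equilibrium of a game perfect if it survives some small mistakes of the players. Myerson [11] calls it proper if the mistakes can be so chosen that costlier ones are far less likely than cheaper ones. Every finite game has a proper equilibrium. Van der Laan, Talman and Yang obtained existence theorems of this kind for stationary points on polytopes [15] and on compact convex sets [16].

Mohan and Talman [10] carried these notions over to the linear complementarity problem $LCP(q,M)$, whose domain is unbounded. They showed that, for every $q$, a Q-matrix admits a perfect solution, a P-matrix a weakly proper solution, and a 2×2 P-matrix a proper solution. They left open whether the last statement holds in higher orders. Estévez-Fernández and Fiestras-Janeiro [6] later studied the three refinements in linear programming. We know of no earlier answer to the question for P-matrices.

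In this paper we answer that question affirmatively and study how far "P-matrix" can be weakened to "Q-matrix". In Section 3 we show that a proper solution exists for every $q$ if $M$ is an $R_0$-matrix of nonzero degree, and hence if $M$ is a P-matrix. For $M$ in Eaves' class $L$ we show that a proper solution exists exactly when $q+Mz\ge0$ for some $z>0$. In Section 4 we prove that every Q-matrix of order at most three admits a proper solution for every $q$, and that this is false in every higher order. Finally, in Section 5 we prove that the Q-matrices of order $n$ for which it fails lie in the zero set of a nonzero polynomial. No assumption on the degree is needed there.

We generate ordered mistakes from the permutations of a geometric sequence. This device goes back to Kohlberg and Mertens [9], and Sørensen [14] used it to compute proper equilibria of bimatrix games. For degree theory in linear complementarity see [3, Chapter 6] and Gowda [8].

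## 2 Mathematical Preliminaries

Let $M=(m_{ij})$ be a real square matrix of order $n$. The complement of $B\subseteq\{1,\dots,n\}$ is written $\bar B$, and index sets used as subscripts select subvectors and submatrices. The empty matrix has determinant $1$. We write $e$ for the vector of ones and $e_i$ for the $i$th unit vector.

A vector $z$ is *feasible* for $LCP(q,M)$ if $z\ge0$ and $w=q+Mz\ge0$. It is a *solution* if also $w^\top z=0$. Let $S(q)$ be the set of solutions and let $K(M)=\{q\mid S(q)\ne\emptyset\}$. The matrix $M$ is a *Q-matrix* if $K(M)=R^n$, an *$R_0$-matrix* if $S(0)=\{0\}$, and a *P-matrix* if its principal minors are positive. For a P-matrix every $S(q)$ is a single point [3]. For a Q-matrix there is a $z>0$ with $Mz>0$, obtained by perturbing a point of $S(-e)$.

**Definition 2.1** ([10]) *Let $\alpha>0$. A vector $z>0$ with $w=q+Mz\ge0$ is $\alpha$-proper if, for all $i$ and $j$,*
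$$w_i>0\Rightarrow z_i\le\alpha,\qquad w_i<w_j\Rightarrow z_j\le\alpha z_i .$$
*A proper solution is a limit of $\alpha_h$-proper vectors, where $\alpha_h\to0$.*

Such a limit always belongs to $S(q)$. In Definition 4.1 of [10] the indices in the last inequality are interchanged. This is a misprint: the form above is the one used in the proofs of [10], and it is the one that corresponds to [11].

**Definition 2.2** ([10]) *Let $\bar z\in S(q)$ and $\bar w=q+M\bar z$. Then $\bar z$ is weakly proper if there are positive numbers $\alpha_h\to0$ and feasible vectors $z^h>0$ tending to $\bar z$ such that $\bar z^\top(q+Mz^h)=0$ and $\bar w_i<\bar w_j\Rightarrow z^h_j\le\alpha_hz^h_i$. It is perfect if it is a limit of points of $S(q+Mu^h)$, where $u^h>0$ and $u^h\to0$.*

Proper solutions are weakly proper, and weakly proper solutions are perfect [10, Theorem 4.3].

The set $S(p)$ is the union of the polyhedra
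$$S_B(p)=\{z\ge0\mid p+Mz\ge0,\ z_{\bar B}=0,\ (p+Mz)_B=0\}.$$
The *complementary cone* $K_B=\{p\mid S_B(p)\ne\emptyset\}$ is finitely generated, so $K_B$ and $K(M)$ are closed. If $M_{BB}$ is singular, there is a vector $\nu$ with
$$\nu\ne0,\qquad \nu_{\bar B}=0,\qquad (M^\top\nu)_B=0. \tag{2.1}$$
Every such $\nu$ is orthogonal to $K_B$.

We call $B$ *strongly degenerate* if $S_B(0)\neq\{0\}$. In that case $M_{BB}$ is singular. There is a constant $c$ such that
$$\|z\|\le c\|p\|\quad\text{if } z\in S_B(p) \text{ and } B \text{ is not strongly degenerate.} \tag{2.2}$$
Otherwise, for one such $B$, there would be unit vectors $z^h\in S_B(p^h)$ with $p^h\to0$, and a limit point would lie in $S_B(0)$.

Let $\Omega$ be the open set of vectors that lie in no $K_B$ with $B$ strongly degenerate. For $p\in\Omega$, let $\deg(p)$ be the Brouwer degree at $0$ of the map $z\mapsto\min(z,p+Mz)$ on an open ball containing its zero set $S(p)$. By (2.2) and homotopy invariance, $\deg$ is locally constant on $\Omega$. If $\deg(p)\ne0$, then $S(p)\ne\emptyset$.

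Suppose that $p\in\Omega$, that every $z\in S(p)$ satisfies $z+p+Mz>0$, and that $M_{BB}$ is nonsingular for the support $B=B(z)$ of each solution. The Jacobian formula for the degree then gives
$$\deg(p)=\sum_{z\in S(p)}\operatorname{sgn}\det M_{B(z)B(z)}. \tag{2.3}$$
For an $R_0$-matrix we have $\Omega=R^n$, and the constant value of $\deg$ is the *degree of $M$*.

## 3 Properness

For $0<\epsilon<1$, let $\Pi(\epsilon)$ be the convex hull of the vectors whose coordinates are $\epsilon,\epsilon^2,\dots,\epsilon^n$ in some order. Let $P$ be the Euclidean projection onto $\Pi(\epsilon)$. A vector $u$ minimizes the linear function with coefficient vector $w$ on $\Pi(\epsilon)$ if and only if $u=P(u-w)$.

**LEMMA 3.1** *If $u=P(u-w)$, then*
$$w_i<w_j\Rightarrow u_j\le\epsilon u_i\quad\text{for all } i,j. \tag{3.1}$$

**Proof:** Let $w_i<w_j$. At a minimizing vertex we have $u_j<u_i$, since otherwise an exchange of these coordinates would lower $w^\top u$. Hence $u_j\le\epsilon u_i$ at that vertex. Every minimizer is a convex combination of minimizing vertices. ■

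**Definition 3.1** *A pair $(u,v)$ is an $\epsilon$-pair for $p$ if $u\in\Pi(\epsilon)$, $v\in S(p+Mu)$, and (3.1) holds with $w=p+M(u+v)$.*

The next lemma allows us to perturb $q$, even when $S(q)$ is unbounded.

**LEMMA 3.2** *Suppose that, for every sufficiently small $\epsilon>0$, the vector $q$ is a limit of vectors having an $\epsilon$-pair. Then $LCP(q,M)$ has a proper solution.*

**Proof:** Let $(u,v)$ be an $\epsilon$-pair for $p$, with $v\in S_B(p+Mu)$ and $w=p+M(u+v)$. Consider all $v'\in S_B(p+Mu)$ for which $w'=p+M(u+v')$ satisfies $w'_i\le w'_j$ whenever $w_i\le w_j$. They form a nonempty polyhedron in $R^n_+$. Let $v'$ be one of its vertices. Since $w'_i<w'_j$ implies $w_i<w_j$, the pair $(u,v')$ is an $\epsilon$-pair for $p$.

The vertex is determined by $n$ independent equations of the forms $v'_i=0$, $w'_i=0$ and $w'_i=w'_j$. It is therefore the image of $p+Mu$ under one of finitely many linear maps that depend only on $M$. So we may always choose an $\epsilon$-pair with
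$$\|v\|\le c'\|p+Mu\|,$$
where $c'$ depends only on $M$.

Fix $\epsilon$ and let $p$ tend to $q$. A subsequence of the pairs so chosen converges. Its limit $(u,v)$ is an $\epsilon$-pair for $q$, because a strict inequality $w_i<w_j$ in the limit also holds far enough along the subsequence. It obeys the same bound.

Put $z=u+v>0$. If $w_j>0$, then $v_j=0$ and $z_j=u_j\le\epsilon$. If $w_i<w_j$, then $w_j>0$, and so $z_j=u_j\le\epsilon u_i\le\epsilon z_i$. Thus $z$ is $\epsilon$-proper. These vectors stay bounded as $\epsilon\to0$, and any limit point is a proper solution. ■

**LEMMA 3.3** *Let $u^0\in\Pi(\epsilon)$ satisfy $p+Mu^0\in\Omega$ and $\deg(p+Mu^0)\ne0$. For $(t,v,y)\in[0,1]\times R^n\times R^n$ put*
$$u=(1-t)u^0+ty,\qquad w=p+M(u+v).$$
*If the set of solutions $(t,v,y)$ of*
$$v\in S(p+Mu),\qquad y=P(y-w) \tag{3.2}$$
*is bounded, then $p$ has an $\epsilon$-pair.*

**Proof:** The solutions of (3.2) are the zeros of
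$$H_t(v,y)=\big(\min(v,w),\ y-P(y-w)\big).$$
Hence $H_0$ and $H_1$ have the same degree on a large ball. With $w=p+M(u^0+v)$, define
$$G_s(v,y)=\big(\min(v,w),\ y-sP(y-w)\big),\qquad 0\le s\le1.$$
At a zero of $G_s$ we have $v\in S(p+Mu^0)$ and $y\in s\Pi(\epsilon)$, so these zeros are bounded too. Now $G_1=H_0$, while $G_0$ is the product of the identity with the map defining $\deg(p+Mu^0)$. Therefore $H_1$ has nonzero degree and has a zero $(v,y)$. By Lemma 3.1, $(y,v)$ is an $\epsilon$-pair. ■

Call $p$ *strictly feasible* if $p+Mz>0$ for some $z\ge0$.

**THEOREM 3.1** *Suppose that every strictly feasible $p$ lies in $\Omega$ and has $\deg(p)\ne0$. Then for each $q$ the following are equivalent:*

*(i) $LCP(q,M)$ has a proper solution;*

*(ii) it has a weakly proper solution;*

*(iii) it has a perfect solution;*

*(iv) there is a $z^0>0$ with $q+Mz^0\ge0$.*

**Proof:** We know that (i) ⇒ (ii) ⇒ (iii). If $u>0$ and $v\in S(q+Mu)$, then $u+v$ is positive and feasible. This gives (iii) ⇒ (iv).

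Assume (iv). Let $\epsilon\in(0,1)$ be smaller than every coordinate of $z^0$, and let $p=q+\delta e$ with $\delta>0$. For every $u\in\Pi(\epsilon)$,
$$z^0-u\ge0,\qquad (p+Mu)+M(z^0-u)>0 .$$
So the compact set $p+M\Pi(\epsilon)$ consists of strictly feasible vectors. It lies in $\Omega$, and the degree is nonzero on it. Every solution of (3.2) has $y,u\in\Pi(\epsilon)$, and hence $v$ is bounded by (2.2). Lemma 3.3, with any $u^0\in\Pi(\epsilon)$, gives an $\epsilon$-pair for $p$. Since $\delta>0$ is arbitrary, Lemma 3.2 gives (i). ■

The first consequence answers the question of Mohan and Talman.

**COROLLARY 3.1** *If $M$ is an $R_0$-matrix of nonzero degree, then $LCP(q,M)$ has a proper solution for every $q$. In particular, for a P-matrix of any order the unique solution is proper.*

**Proof:** Theorem 3.1 applies. Also $M$ is a Q-matrix, so $Mz>0$ for some $z>0$, and a large multiple of $z$ satisfies (iv). A P-matrix has $S(0)=S(e)=\{0\}$, so it is an $R_0$-matrix of degree $1$ by (2.3). ■

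A matrix $M$ belongs to the class $L$ of Eaves [5] if it has the following two properties.

(L1) For every nonzero $x\ge0$ there is an $i$ with $x_i>0$ and $(Mx)_i\ge0$.

(L2) For every nonzero $x\in S(0)$ there are nonnegative diagonal matrices $D_1,D_2$ with $D_2x\ne0$ and $(D_1M+M^\top D_2)x=0$.

This class contains the copositive plus matrices [5], hence the positive semidefinite ones. It also contains the sufficient matrices [1].

**COROLLARY 3.2** *If $M\in L$, then (i)–(iv) of Theorem 3.1 are equivalent for every $q$.*

**Proof:** Let $B$ be strongly degenerate and let $0\ne x\in S_B(0)$. By (L2), the vector $\nu=D_2x\ge0$ satisfies $M^\top\nu=-D_1Mx\le0$ and (2.1). For $p\in K_B$ and $z\ge0$ we get $\nu^\top(p+Mz)\le0$, so $p$ is not strictly feasible.

Thus the strictly feasible vectors lie in $\Omega$. They form a convex set containing $e$, and (L1) gives $S(e)=\{0\}$. The degree is therefore $1$ on this set. ■

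**REMARK 3.1** The matrix attached to a bimatrix game in [10, Section 5] is copositive plus. Two completely mixed strategies, with both payoff variables equal to $1$, satisfy (iv). So Corollary 3.2 also yields the existence of a proper solution asserted in Theorem 5.1 of [10]. Linear programs lead to skew-symmetric matrices, which belong to $L$. We claim no novelty for that special case, for which see [6].

## 4 The case of small order

A Q-matrix of order two is an $R_0$-matrix of degree $\pm1$ [12]. A Q-matrix of order three need not be an $R_0$-matrix [7], so Corollary 3.1 does not cover this order. We first show that its degree is nonzero wherever it is defined. The proof uses the oriented form of Sperner's counting argument and triangulations induced by heights. Such triangulations were applied to Q-matrices by De Loera and Morris [4].

Given points $a_r$ in a plane and heights $b_r$, a *minorant* is an affine function $\varphi$ with $\varphi(a_r)\le b_r$ for all $r$. It *touches* $a_r$ if equality holds.

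**LEMMA 4.1** *Let $a_1,\dots,a_m$ be distinct points of a plane, not all collinear, lying in this cyclic order on the boundary of their convex hull. Let them carry integer labels $c_r$ with $|c_{r+1}-c_r|\le1$, where indices are taken modulo $m$. Then there are heights such that the labels of the points touched by any one minorant differ pairwise by at most $1$.*

**Proof:** We use induction on $m$. For $m=3$ any heights will do.

Let $m\ge4$. At most one point leaves a collinear set when deleted, since two such sets would share two points and so lie on one line. We can choose two different points, one with the largest and one with the smallest label. Hence there is a point $a_r$ with an extreme label whose deletion leaves a noncollinear set. The labels $c_{r-1},c_r,c_{r+1}$ differ pairwise by at most $1$. The remaining points therefore satisfy the hypothesis, and we give them heights by induction.

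Let $s\notin\{r-1,r,r+1\}$. By the cyclic order, the segments $[a_r,a_s]$ and $[a_{r-1},a_{r+1}]$ meet. The second segment does not contain $a_s$. Otherwise it would be the boundary arc from $a_{r+1}$ through $a_s$ to $a_{r-1}$, and the remaining points would be collinear. Hence
$$\lambda a_r+(1-\lambda)a_s=\mu a_{r-1}+(1-\mu)a_{r+1}$$
for some $\lambda\in(0,1]$ and $\mu\in[0,1]$ depending on $s$. Choose $b_r$ so large that, for all these $s$,
$$\lambda b_r+(1-\lambda)b_s>\mu b_{r-1}+(1-\mu)b_{r+1}.$$
Then no minorant touches both $a_r$ and $a_s$. A minorant touching $a_r$ touches at most $a_{r-1},a_r,a_{r+1}$. Every other minorant is covered by the induction hypothesis. ■

**LEMMA 4.2** *If $M$ is a Q-matrix of order three, then $\deg(p)\ne0$ for every $p\in\Omega$.*

**Proof:** Suppose $\deg(p)=0$. Moving $p$ slightly, we may assume that it lies in no subspace spanned by two columns of $(I,-M)$.

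Write the six constraints $z\ge0$, $p+Mz\ge0$ as $a_r^\top z+b_r\ge0$. Give colour $i$ to the constraints $z_i\ge0$ and $w_i\ge0$. The solutions are the feasible points at which a constraint of each colour is tight. By the choice of $p$, at most three constraints are tight at a feasible point. At a solution, the three positive variables have independent columns in $(I,-M)$, so (2.3) applies.

Take $z^0>0$ with $Mz^0>0$, and divide the $r$th constraint by $a_r^\top z^0>0$. The points $a_r$ now lie in the plane $\{a\mid a^\top z^0=1\}$ and are not collinear. Feasible vectors $z$ correspond bijectively to minorants, through $\varphi(a)=-a^\top z$.

No minorant touches more than three of the six points. Hence the lower faces of the convex hull of the points $(a_r,b_r)$ project to a triangulation of the polygon $\operatorname{conv}\{a_r\}$. Each vertex of this triangulation comes from a single constraint and so has a colour. The solutions correspond to the triangles with three colours.

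For a solution with support $B$, the sign of $\det M_{BB}$ is the sign of the determinant of the three tight vectors $a_r$, listed in the order of their colours. Orient the plane by this determinant. Then (2.3) says that $\deg(p)$ is the number of three-coloured triangles, counted with orientation.

To each directed edge assign the number in $\{-1,0,1\}$ congruent modulo $3$ to the colour of its head minus that of its tail. The sum in the positive direction around a three-coloured triangle is $3$ or $-3$, according to its orientation. Around any other triangle it is $0$. Interior edges cancel, so the sum around the polygon is $3\deg(p)=0$. The boundary vertices can therefore be given integer labels, congruent to their colours modulo $3$, such that consecutive labels differ by at most $1$.

Give these vertices the heights of Lemma 4.1. Give every other constraint a height larger than all of those. An affine function attains its maximum on the polygon at a corner, so the other constraints are never tight. Thus no minorant for the new heights touches all three colours.

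Undo the scaling, and translate $z$ so that the constraints coming from the rows of $I$ again read $z\ge0$. We obtain a problem $LCP(p',M)$ with no solution. This contradicts the Q-property. ■

**THEOREM 4.1** *If $M$ is a Q-matrix of order at most three, then $LCP(q,M)$ has a proper solution for every $q$.*

**Proof:** We may assume $n=3$. Indeed, the direct sum of $M$ with an identity matrix is a Q-matrix, and an $\alpha$-proper vector of the enlarged problem restricts to one of the original problem.

No column of $M$ is zero. To see this, note that the cones $K_B$ with $M_{BB}$ nonsingular have a closed union, which contains the complement of finitely many hyperplanes. So one of them contains $-e_i$. If column $i$ were zero, we would have $i\notin B$, and $z\in S_B(-e_i)$ would force $z=0$, which is infeasible.

*Critical indices.* Call $i$ *critical* if column $i$ is nonnegative, $q_i=m_{ii}=0$, and $m_{ij}m_{ik}<0$, where $j<k$ are the other two indices. For such an $i$ put $\rho=-m_{ij}/m_{ik}>0$ and
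$$\gamma=(\gamma_1,\gamma_2,\gamma_3)=\big(m_{ji}-m_{ki},\ \ q_j-q_k,\ \ m_{jj}-m_{kj}+\rho(m_{jk}-m_{kk})\big).$$

Suppose first that $\gamma=0$ for some critical $i$. Then $m_{ji}=m_{ki}>0$. Choose $\tau>0$ with $q_j+m_{ji}\tau>0$, and let $z_i=\tau$, $z_j=s$, $z_k=\rho s$. For small $s>0$ we get $w_i=0<w_j=w_k$. Given $\alpha$, this vector is $\alpha$-proper once $s$ is small enough. Hence $\tau e_i$ is a proper solution.

From now on suppose that $\gamma\ne0$ for every critical $i$. Declare $j\prec k$ if the first nonzero entry of $\gamma$ is negative, and $k\prec j$ otherwise. The row of a critical index has a negative entry, and the index of that entry's column is not critical. So there are at most two declarations. They concern different pairs and hence extend to a linear order on $\{1,2,3\}$. Let $u^0$ be the vertex of $\Pi(\epsilon)$ with coordinates $\epsilon,\epsilon^2,\epsilon^3$ in this order.

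For each strongly degenerate $B$ choose $\nu_B$ as in (2.1), taking $\nu_B=e_i$ if $B=\{i\}$. Choose $d$ with $\nu_B^\top d\ne0$ for all these $B$, and put $p=q+\delta d$. Below, $\epsilon$ is sufficiently small in terms of $M$ and $q$, and $\delta>0$ is sufficiently small in terms of $M,q,d$ and $\epsilon$. We verify the hypotheses of Lemma 3.3.

*The starting point.* Let $B$ be strongly degenerate and not of the form $\{i\}$ with $i$ critical. Then either $\nu_B^\top q\ne0$, or $M^\top\nu_B$ has no two entries of opposite sign. For $|B|\ge2$ this holds because $M^\top\nu_B$ has at most one nonzero entry. For $B=\{i\}$ it holds because $m_{ii}=0$, column $i$ is nonnegative, and $i$ is not critical.

It follows that $\nu_B^\top(q+Mu)$ either has no zero on $\Pi(\epsilon)$ or vanishes identically. In both cases $\nu_B^\top(p+Mu)$ has no zero on $\Pi(\epsilon)$. Thus $p+M\Pi(\epsilon)$ misses $K_B$.

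Now let $i$ be critical, and suppose that $u\in\Pi(\epsilon)$ and $p+Mu\in K_{\{i\}}$. Then $(p+Mu)_i=0$, that is,
$$u_k=\rho u_j-\delta d_i/m_{ik}. \tag{4.1}$$
Since $\epsilon<\rho<1/\epsilon$, $u_j\ge\epsilon^3$ and $\delta$ is small, this gives
$$\epsilon<u_k/u_j<1/\epsilon. \tag{4.2}$$
No vertex of $\Pi(\epsilon)$ satisfies (4.2). Therefore $p+Mu^0\in\Omega$, and its degree is nonzero by Lemma 4.2.

*Boundedness.* Let $(t,v,y)$ solve (3.2), with $v\in S_B(p+Mu)$. If $B$ is not strongly degenerate, (2.2) bounds $v$. Otherwise $B=\{i\}$ with $i$ critical. Then $v=v_ie_i$, and (4.1) and (4.2) hold. Substituting (4.1), we find
$$w_j-w_k=\gamma_1(u_i+v_i)+\gamma_2+\gamma_3u_j+\kappa\delta,$$
where $\kappa$ depends only on $M$, $d$ and $i$.

Recall that $\epsilon^3\le u_j\le\epsilon$. By the choice of $\epsilon$ and $\delta$, once $v_i$ exceeds a fixed bound the right side has the sign of the first nonzero entry of $\gamma$. If $j\prec k$, we then have $w_j<w_k$, and Lemma 3.1 gives $y_k\le\epsilon y_j$. As also $u^0_k\le\epsilon u^0_j$, we obtain $u_k\le\epsilon u_j$. This contradicts (4.2). The case $k\prec j$ is symmetric. Hence $v$ is bounded.

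By Lemma 3.3, $q+\delta d$ has an $\epsilon$-pair for all small $\delta>0$. Lemma 3.2 completes the proof. ■

The bound on the order in Theorem 4.1 is best possible.

**THEOREM 4.2** *For every $n\ge4$ there are a Q-matrix $M$ of order $n$ and a vector $q$ such that $LCP(q,M)$ has no weakly proper solution, and hence no proper solution. For $n=4$ one may take*
$$M=\begin{bmatrix}0&1&-1&0\\1&-1&0&0\\1&0&0&-2\\0&1&0&-1\end{bmatrix},\qquad q=\begin{pmatrix}0\\-1\\0\\1\end{pmatrix}.$$

**Proof:** For $p=(\delta,-\tau,0,\tau)^\top$ with $\delta,\tau\ge0$, the equations are
$$w_1=\delta+z_2-z_3,\quad w_2=-\tau+z_1-z_2,\quad w_3=z_1-2z_4,\quad w_4=\tau+z_2-z_4 .$$
Suppose a solution has $z_2>0$. Complementarity gives in turn $z_1=\tau+z_2>0$, $z_3=\delta+z_2>0$ and $z_4=z_1/2>0$. But then $w_4=z_1/2>0$, a contradiction. So every solution satisfies
$$z_2=0,\qquad z_1\ge\tau,\qquad z_4\in\{0,\tau\}. \tag{4.3}$$

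Take $\delta=\tau=0$. Then (4.3) and $w_1\ge0$ show that $S(0)$ is the ray through $e_1$. Since $Me_1=(0,1,1,0)^\top$, the strongly degenerate sets are $\{1\}$ and $\{1,4\}$. Both their cones lie in the half-hyperplane
$$H=\{p\mid p_1=0,\ p_4\ge0\}.$$
The set $R^4\setminus H$ is connected and contained in $\Omega$, so the degree is constant on it.

Take $\delta=\tau=1$. Then $z_1>0$ gives $z_3=1$, and hence $z_4=z_1/2>0$. The only solution is $z=(2,0,1,1)^\top$, with $w=(0,1,0,0)^\top$. The principal minor on $\{1,3,4\}$ is $-1$. Thus the degree is $-1$ on $R^4\setminus H$. This set is dense and $K(M)$ is closed, so $M$ is a Q-matrix.

Finally take $\delta=0$ and $\tau=1$, so that $p=q$. By (4.3), every solution has $\bar z_1\ge1$ and
$$\bar w_3-\bar w_2=1-2\bar z_4=\pm1 .$$
Suppose $\bar z$ is weakly proper, with $z^h$ as in Definition 2.2. Since $\bar z_1>0$, we have $(q+Mz^h)_1=0$, that is, $z^h_2=z^h_3>0$. Since $\bar w_2\ne\bar w_3$, one of these coordinates is at most $\alpha_h$ times the other. This is impossible when $\alpha_h<1$.

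For $n>4$, take the direct sum of $M$ with an identity matrix and extend $q$ by ones. The result is a Q-matrix, and the last argument applies unchanged. ■

## 5 The generic case

In this section we show that matrices like those of Theorem 4.2 are exceptional in every order.

Let $F$ be a list of distinct pairs $(L_k,N_k)$, $k=1,\dots,m$, each consisting of two disjoint subsets of $\{1,\dots,n\}$. Define the linear map
$$R_F(M):(p,\xi^1,\dots,\xi^m)\longmapsto\big((p+M\xi^k)_{\bar N_k}\big)_{k=1}^m ,$$
where $p\in R^n$ and each $\xi^k\in R^n$ vanishes outside $L_k$.

**Definition 5.1** *The matrix $M$ is in general position if*

*(G1) all its principal minors are nonzero;*

*(G2) $M_{jB}M_{BB}^{-1}x\ne1$ for every nonempty $B$, every $j\notin B$ and every $x\in\{0,1\}^B$;*

*(G3) for every list $F$, the rank of $R_F(M)$ is the largest attained by any matrix of order $n$.*

For given $n$ these are finitely many conditions. After clearing denominators, (G1) and (G2) say that certain polynomials do not vanish, and they hold at $M=I$. Each condition in (G3) follows from the nonvanishing of a suitable minor. Hence there is a nonzero polynomial $\Phi_n$ in the entries of $M$ such that $M$ is in general position whenever $\Phi_n(M)\ne0$.

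Under (G1) a solution is determined by its support, so $S(q)$ is finite. The next lemma shows that the effect of a change in $q$ can be prescribed at all solutions at once. It is related to the formula of Brakensiek, Gopi and Makam [2] for intersections of subspaces spanned by generic vectors. We give a direct proof.

**LEMMA 5.1** *Let $M$ be in general position and let $S(q)=\{z^1,\dots,z^m\}$ be nonempty. Let $L_k$ and $N_k$ be the supports of $z^k$ and $q+Mz^k$. For this list $F$, the map $R_F(M)$ is onto.*

**Proof:** Write $R=R_F(M)$. The orthogonal complement $V$ of its range consists of the tuples $\nu=(\nu^1,\dots,\nu^m)$ of vectors in $R^n$ with
$$\nu^k_{N_k}=0\ \text{ and }\ (M^\top\nu^k)_{L_k}=0\ \text{ for all }k,\qquad \sum_k\nu^k=0. \tag{5.1}$$
The vector $x=(q,z^1,\dots,z^m)$ lies in the kernel of $R$. For any matrix $E$ of order $n$ we can write $R_F(M+tE)=R+tR'$, where $R'x=((Ez^k)_{\bar N_k})_k$.

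We claim that $R'x$ lies in the range of $R$. Let $Rx^1,\dots,Rx^r$ be a basis of that range. If the claim failed, then for small $t\ne0$ the vectors
$$(R+tR')x^1,\ \dots,\ (R+tR')x^r,\quad (R+tR')x/t=R'x$$
would be independent, contrary to (G3).

It follows that $\sum_k(\nu^k)^\top Ez^k=0$ for all $\nu\in V$ and all $E$. Equivalently,
$$\sum_kz^k_j\,\nu^k=0\quad\text{for every } j .$$
By (5.1), the tuple $(z^k_j\nu^k)_k$ again lies in $V$. Repeating this step and taking linear combinations, we find that $(g(z^k)\nu^k)_k\in V$ for every polynomial $g$.

The points $z^k$ are distinct, so for each $l$ we can choose $g$ equal to $1$ at $z^l$ and to $0$ at the others. The last equation of (5.1) then gives $\nu^l=0$. Thus $V=\{0\}$. ■

**THEOREM 5.1** *Let $M$ be in general position. Then $LCP(q,M)$ has a proper solution for every $q$ in the interior of $K(M)$.*

**Proof:** We first select a solution and then construct $\alpha$-proper vectors near it.

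In the notation of Lemma 5.1, let $J_k$ be the complement of $L_k\cup N_k$. By that lemma there are a vector $p$, and vectors $\xi^k$ vanishing outside $L_k$, such that for every $k$
$$(p+M\xi^k)_i=0\ \ (i\in L_k),\qquad (p+M\xi^k)_i=-1\ \ (i\in J_k). \tag{5.2}$$
For small $\tau>0$ the set $S(q+\tau p)$ is nonempty. By (G1) and (2.2), its points stay bounded as $\tau\to0$. A sequence of them therefore converges to some $\bar z=z^k$. Drop the index $k$ and put $\bar w=q+M\bar z$.

A point $z'\in S(q+\tau p)$ far enough along this sequence has $z'_L>0$ and $w'_N>0$, where $w'=q+\tau p+Mz'$. Hence $w'_L=0$ and $z'_N=0$. Put
$$y=(z'-\bar z)/\tau-\xi,\qquad\text{so that}\qquad My=(w'-\bar w)/\tau-(p+M\xi).$$
Then $y_N=0$ and $y_J=z'_J/\tau\ge0$. By (5.2), $(My)_L=0$ and $(My)_j=1+w'_j/\tau\ge1$ for $j\in J$.

Let $A=\{j\in J\mid y_j>0\}$, $B=L\cup A$ and $T=\bar B$. Complementarity gives $(My)_j=1$ for $j\in A$. Thus $y_T=0$, and $M_{BB}y_B$ is a vector of zeros and ones. By (G2), or trivially if $B$ is empty, $(My)_j\ne1$ for $j\in T$. Consequently
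$$(My)_j>1\quad\text{for } j\in J\setminus A .$$

Fix $\alpha\in(0,1)$. For sufficiently small $t>0$, the vectors $z=\bar z+ty$ and $w=q+Mz$ have the following properties:

(a) $\|z-\bar z\|<\alpha$, $z_B>0$, and $z_j<\alpha$ for $j\in A\cup T$;

(b) $z_j<\alpha z_i$ for $(i,j)\in(L\times A)\cup(B\times T)$;

(c) $w_j=0$ for $j\in L$, $w_j=t$ for $j\in A$, and $w_j>t$ for $j\in T$.

If $T$ is empty, $z$ is $\alpha$-proper. Otherwise let $\Pi$ be the polytope $\Pi(\alpha)$ formed in $R^T$, and let $P$ be the projection onto it. For $s>0$ and $u\in\Pi$ define
$$z(u)_T=su,\qquad z(u)_B=z_B-sM_{BB}^{-1}M_{BT}u,\qquad w(u)=q+Mz(u).$$
Then $w(u)_B=w_B$. All the other conditions in (a)–(c) are strict inequalities. So for small $s$ they hold at $z(u)$ for every $u\in\Pi$, and $z(u)>0$.

By Brouwer's theorem, the map $u\mapsto P(u-w(u)_T)$ has a fixed point in $\Pi$. At this point Lemma 3.1 gives
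$$w_i(u)<w_j(u)\Rightarrow z_j(u)\le\alpha z_i(u)\quad\text{for } i,j\in T .$$
By (c), every other pair with $w_i(u)<w_j(u)$ is among those listed in (b). By (a) and (c), $w_j(u)>0$ implies $z_j(u)<\alpha$. Hence $z(u)$ is $\alpha$-proper and lies within distance $\alpha$ of $\bar z$. Letting $\alpha\to0$, we conclude that $\bar z$ is proper. ■

For a Q-matrix $K(M)=R^n$, which gives the following.

**COROLLARY 5.1** *If $M$ is a Q-matrix of order $n$ with $\Phi_n(M)\ne0$, then $LCP(q,M)$ has a proper solution for every $q$. The Q-matrices without this property therefore lie in a closed, nowhere dense subset of $R^{n\times n}$ of measure zero.*

**REMARK 5.1** The set of Q-matrices has nonempty interior, since it contains the P-matrices. By Theorems 4.1 and 4.2, exceptional Q-matrices exist exactly when $n\ge4$. We have not characterized them. In particular, the matrix of Theorem 4.2 is not an $R_0$-matrix, and we leave open whether an $R_0$-matrix can be exceptional.
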